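\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\bt}{\mathbf t}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\begin{center}
{\LARGE\bf Singular Values of Double-Well Matrix Models:\\[.3cm]
Can One Tunnelling Eigenvalue Be Seen?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask whether the singular values of a large random matrix reveal how
unequally its eigenvalues are shared between two symmetric wells. The
setting is the Gaussian Penner model, or any even off-critical two-cut
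potential analytic near its cuts, with Dyson index $\beta>0$. We compare
the joint law of all $N$ singular values for two fixed imbalances of
different absolute value. For every $0<\beta\le1$ the total variation
distance tends to zero as $N\to\infty$. For every $\beta>2$ it stays
bounded away from zero, and we give a statistic that detects the
difference. The range $1<\beta\le2$ is left open.
\end{abstract}

\section{Introduction}

The smoothed correlators of a symmetric double-well matrix model depend on
the parity of the matrix size $N$ \cite{BD}. Deo \cite{Deo} discussed this
for the Gaussian Penner model, whose wells are separated by an infinite
barrier, and suggested looking for effects of a single eigenvalue. The
parity dependence comes from eigenvalues tunnelling between the wells
\cite{BDE}, a picture that is now rigorous for every $\beta$
\cite{Sh13,BG}.

Suppose that we observe only the singular values, that is, the spectrum of
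$M^2$. Can we tell that an eigenvalue has tunnelled? The limit law of
smooth even linear statistics does not depend on the imbalance, so any
information must lie in the fine structure of the spectrum. We show that
such information exists for all $\beta>2$, and that there is none for
$\beta\le1$.

The closest earlier work gives exact decompositions of the singular values
for even weights at $\beta=1,2$ \cite{F06,EL,BL,BF}. To our knowledge the
information they carry about the filling of the wells has not been
determined in the literature. Related questions have been studied for a
Gaussian field observed modulo a period \cite{GS,AJ} and, by replica
methods, for measured critical states \cite{GWA,NJ}.

Our proofs use no determinantal or Pfaffian structure. For $\beta>2$ we
build a function of the singular values that correlates with an imaginary
multiplicative chaos \cite{JSW} of the odd fluctuations. The test is a
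second moment argument in the spirit of \cite{KS}. For $\beta\le1$ we move
one eigenvalue to its mirror position. The resulting identity glues two
averages of holomorphic chaos \cite{NPS} into a function analytic on the
sphere, which must be constant.

Section 2 states the theorem and reduces the model to two Gaussian
ensembles. Sections 3 and 4 give exact relations and asymptotic formulas
for these ensembles. Sections 5 and 6 prove the two parts of the theorem,
and Section 7 describes what remains open.

\section{The Model and Notation}

The eigenvalues have density proportional to
\begin{equation}
\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_{i=1}^Ne^{-\beta NV(\lambda_i)/2}.
\end{equation}
We assume that $V$ is even and continuous, except that it may tend to
$+\infty$ at $0$, and that $\liminf_{x\to\infty}V(x)/(2\log x)>1$. The
equilibrium density $\rho_V$ has support $[-a,-b]\cup[b,a]$ with $0<b<a$,
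and $V$ is analytic near this set. Finally $V$ is off-critical: $\rho_V$ is
positive inside the cuts, vanishes exactly like a square root at their
ends, and $V(x)-2\int\log|x-y|\rho_V(y)dy$ is minimal only on the support.

The Gaussian Penner potential $V=\frac\mu2x^2-\frac t2\log x^2$, with
$\mu,t>0$, satisfies these assumptions. This follows from its resolvent
\cite{Deo},
\[
\frac{\mu z}2-\frac t{2z}-\frac\mu{2z}\sqrt{(z^2-a^2)(z^2-b^2)},
\qquad a,b=\frac{\sqrt{1+t}\pm1}{\sqrt\mu}.
\]

Put $\nu=N/2$. Let $\mathcal S_{N,k}$ be the law of the unordered set
$\{|\lambda_i|\}$, given that exactly $\nu+k$ eigenvalues are positive. One
tunnelling event changes $k$ by one, and
$\mathcal S_{N,k}=\mathcal S_{N,-k}$ by symmetry.

\begin{theorem}
Let $V$ be as above. Fix $k,k'\in\frac12\mathbb Z$ with $k-k'\in\mathbb Z$
and $|k|\ne|k'|$, and let $N\to\infty$ with $N\equiv2k\pmod 2$.

{\rm(1)} If $\beta>2$, then
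$\liminf d_{TV}(\mathcal S_{N,k},\mathcal S_{N,k'})>0$.

{\rm(2)} If $0<\beta\le1$, then
$d_{TV}(\mathcal S_{N,k},\mathcal S_{N,k'})\to0$.
\end{theorem}

Let $G_k$ be the ensemble of $n=\nu+k$ points with density proportional to
$\prod|u_i-u_j|^\beta\prod e^{-\beta\nu u_i^2/4}$. We write
\begin{gather*}
\theta=\frac2\beta,\qquad r(z)=\sqrt{z^2-4}\sim z,\qquad
m(z)=\frac{z-r(z)}2,\qquad\rho(x)=\frac{\sqrt{4-x^2}}{2\pi},\\
c(z,w)=-\log(1-m(z)m(w)),\qquad
\kappa(z,w)=\tfrac12\Re\,[c(z,w)+c(z,\bar w)].
\end{gather*}
For $x=2\cos\phi$, $0<\phi<\pi$, put $x_\pm=x\pm i0$, so that
$m(x_\pm)=e^{\mp i\phi}$. The letter $J$ denotes a compact subinterval of
$(-2,2)$. For $z,w$ in the closed upper half-plane near $J$,
\begin{equation}\label{kappa}
\kappa(z,w)=-\tfrac12\log|z-\bar w|+O(1).
\end{equation}
We use divided differences $f[z,w]=(f(z)-f(w))/(z-w)$ and the regions
$\Omega_R=\{|\Re z|\le(1-1/R)(2+|\Im z|)\}$. Define
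\[
P(z)=\prod(z-u_i),\qquad X=\frac{P'}P-\nu m-\frac kr,\qquad
L(z)=\int_\infty^zX,
\]
and define the modes $\xi_j$ by the expansion at infinity
\begin{equation}\label{modes}
L(z)=\frac{1-\theta}2c(z,z)+\sum_{j\ge1}\sqrt{\theta/j}\;\xi_j\,m(z)^j.
\end{equation}
Since $\log((z-u)m)=-2\sum_jT_j(u/2)m^j/j$, each $\xi_j$ is an affine
function, independent of $k$, of the Chebyshev statistic
$\sum_iT_j(u_i/2)$.

We quote three results. For $G_k$, fixed $k\neq0$ reduces to $k=0$ by
scaling.

\medskip\noindent
{\bf(A)} Under $G_k$ the $\xi_j$ converge to independent standard
Gaussians \cite{J}.

\medskip\noindent
{\bf(B)} Under $G_k$, for $q\ge1$, $z\in\Omega_R$ and $y=|\Im z|\ge1/\nu$,
\[
\|X(z)\|_{L^q}\le\frac{C\sqrt q}{y(1+y)}.
\]
For small $y$ this is \cite[Theorem 1.1 and Remark 1.3]{BMP}. For $y$
bounded below it is the usual concentration for a uniformly log-concave
density, with the estimate of the mean in \cite{J}.

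\medskip\noindent
{\bf(C)} For fixed $k$, the probability of $\nu+k$ positive eigenvalues is
bounded below. With probability tending to one, all eigenvalues lie in any
fixed small neighbourhood of the support. Given both events,
$\sum(z-\lambda_i)^{-1}-N\int(z-x)^{-1}\rho_V\,dx$ is bounded in $L^2$,
locally uniformly outside the closure of that neighbourhood
\cite[Theorems 1.3--1.5]{BG}. The last two statements also hold for $G_k$.
An infinite barrier is covered by comparison with $V$ truncated near $0$ at
a large height.

\medskip
Let $\zeta:[-2,2]\to[b,a]$ be the increasing map carrying $\rho$ to
$2\rho_V$. Both densities have square root edges, so $\zeta$ is analytic
near $[-2,2]$ and $\zeta'>0$ there. Extend it from a neighbourhood to an
increasing bijection $\mathbb R\to(0,\infty)$, and write the eigenvalues as
$\zeta(u_i^+)$ and $-\zeta(u_i^-)$. Observing the singular values means
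observing the unlabelled union $u^+\cup u^-$.

Let $\Pp^V_k$ be the law of $(u^+,u^-)$ given $k$, and let
$\Pp_k=G_k\otimes G_{-k}$. Put $\xi^{s}=(\xi^++\xi^-)/\sqrt2$,
$\xi^a=(\xi^+-\xi^-)/\sqrt2$ and $\xi=(\xi^s,\xi^a)$. We use the same
letters for the Gaussian limits. The next lemma is a form of Shcherbina's
change of variables \cite{Sh14}.

\begin{lemma}\label{reduce}
If $F_N$ is uniformly bounded and $(F_N,\xi)\to(F,\xi)$ in law under
$\Pp_k$ along a subsequence, then $\E^V_kF_N\to\E[FD_k(\xi)]$ along it.
Here $D_k$ is the density of a Gaussian law whose mean, and whose
covariance minus the identity, have exponentially decaying entries. Under
this law $\xi^s$ and $\xi^a$ are independent, the law of $\xi^s$ does not
depend on $k$, and $\xi^a\sim N(k\mathbf d,\Sigma)$ with $\mathbf d,\Sigma$
independent of $k$.
\end{lemma}

\begin{proof}
By (C) we may confine all points to a small neighbourhood of $[-2,2]$. Put
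$\chi_\pm=\sum\delta_{u_i^\pm}-\nu\rho$. Up to a constant,
$\log(d\Pp^V_k/d\Pp_k)$ is
\begin{align*}
\Lambda={}&\frac\beta2\sum_\pm\iint\log\zeta[u,v]\,d\chi_\pm d\chi_\pm
+\beta\iint\log(\zeta(u)+\zeta(v))\,d\chi_+d\chi_-\\
&+\Big(1-\frac\beta2\Big)\int\log\zeta'\,d(\chi_++\chi_-).
\end{align*}
Indeed, the remaining term integrates $\beta\nu(\chi_++\chi_-)$ against
\[
\int\log\frac{\zeta(u)^2-\zeta(v)^2}{u-v}\,\rho(v)dv-V(\zeta(u))+\frac{u^2}4,
\]
and this analytic function is constant by the two equilibrium conditions.

Expanded in Chebyshev polynomials, $\Lambda$ is quadratic in $\xi$, with
exponentially decaying coefficients independent of $N$. By (C),
$\|\xi_j\|_{L^2}\le Ce^{\epsilon j}$ under both confined laws, with
$\epsilon$ as small as we wish. So $\Lambda$ is tight under both laws, and
by (A) it converges under $\Pp_k$, jointly with $\xi$.

Tightness under both laws bounds the normalising constant above and below,
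and makes $e^\Lambda$ uniformly integrable under $\Pp_k$. This gives the
convergence, with $D_k\propto e^\Lambda$. Integrability forces the Hessian
$Q$ of $\Lambda$ to satisfy $Q<1$. The decay follows from
$(1-Q)^{-1}=1+Q+Q(1-Q)^{-1}Q$.

Finally, $\Lambda$ is a function of $\chi_++\chi_-$, which has mass $0$,
plus a quadratic form in $\chi_+-\chi_-$, which has mass $2k$. This gives
the last assertion.
\end{proof}

We write
$\cE(\bt)=\exp(\langle\bt,\xi\rangle-\frac12\langle\bt,\bt\rangle)$, with a
bilinear pairing. In the Gaussian limit,
$\E[\cE(\bt)\overline{\cE(\bt')}]=e^{\langle\bt,\bar\bt'\rangle}$.

\section{Exact Relations for the Gaussian Model}

Put $\hat X=X+k/r$ and $\mathcal D_z=\sum_i(z-u_i)^{-1}\partial_{u_i}$.
Integration by parts gives the loop equation
\begin{equation}\label{loop}
r(z)\E[X(z)\cF]=\E\Big[\Big((1-\theta)m'
+\frac{\hat X^2+(1-\theta)\hat X'}\nu\Big)(z)\,\cF
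+\frac\theta\nu\mathcal D_z\cF\Big].
\end{equation}
With $p(w)=P(w)e^{-\nu(w^2-2)/4}$ we have
\begin{equation}\label{D}
\begin{aligned}
\mathcal D_zL(w)&=\nu\,m[z,w]+\hat X[z,w],\\
\mathcal D_zp(w)&=\frac{(\nu m(z)+\hat X(z)-\nu w/2)p(w)-p'(w)}{z-w}.
\end{aligned}
\end{equation}
From $z=m+1/m$ we get $|m[z,w]|\le2/|\Im z|$ and
$m[z,w]=r(z)\partial_zc(z,w)$. Consequently
\begin{equation}\label{prim}
\begin{aligned}
\int_\infty^w\frac{m(z)-x/2}{(z-x)r(z)}dz&=\frac{c(w,x_+)+c(w,x_-)}2,\\
\int_\infty^w\frac{dz}{(z-x)r(z)}&=\frac{c(w,x_+)-c(w,x_-)}{2i\sin\phi}.
\end{aligned}
\end{equation}

\begin{lemma}\label{hermite}
Let $\beta>2$ and $\Theta=\phi-\frac12\sin2\phi$. Uniformly for $x,y\in J$
and bounded complex $s,s'$,
\begin{gather}
\E p(x+s/\nu)=\sqrt{\frac2{\sin\phi}}
\cos\Big(\nu\Theta-s\sin\phi+(k+\tfrac12)\phi-\frac\pi4\Big)+o(1),
\label{one}\\
|\E\,p(x+s/\nu)p(y+s'/\nu)|\le C(|x-y|+1/\nu)^{-\theta}.\label{two}
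\end{gather}
\end{lemma}

\begin{proof}
In the units $\nu=1$, the tridiagonal model \cite{DE} gives
$P_{l+1}=(z-g_l)P_l-y_lP_{l-1}$. The coefficients are independent, with
$\E g_l=0$, $\E g_l^2=\theta$, $\E y_l=l$ and $\E y_l^2=l(l+\theta)$. Thus
$\E P_l$ is the monic Hermite polynomial $He_l$, and (\ref{one}) is the
Plancherel--Rotach formula, valid in a complex neighbourhood of $J$
\cite{DKMVZ}.

For two points we use generating functions, as was done for Wigner matrices
in \cite{GK}. Let $F,F_1,F_2$ be the exponential generating functions, in a
variable $\tau$, of $\E P_l(z)P_l(w)$, $\E P_{l+1}(z)P_l(w)$ and
$\E P_l(z)P_{l+1}(w)$. Then $F_1=zF-\tau F_2$, $F_2=wF-\tau F_1$ and
\[
(1-\tau^2)F'=(zw+\tau+\theta(1+\tau))F-\tau(zF_1+wF_2).
\]
Hence $F=(1-\tau)^{-\theta}F|_{\theta=0}$. Restoring the scale,
\[
\E\,p(z)p(w)=\frac{n!\,e^\nu}{\nu^{n+1/2}}
\sum_{j=0}^n\alpha_j\psi_{n-j}(z)\psi_{n-j}(w),
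\]
where $\alpha_j=(\theta)_j/j!$ and
$\psi_l(z)=\nu^{1/4}(l!)^{-1/2}He_l(\sqrt\nu z)e^{-\nu z^2/4}$. The
prefactor is bounded, $\alpha_j=O(j^{\theta-1})$, and
$\alpha_{j-1}-\alpha_j=O(j^{\theta-2})$.

At our points $\psi_l=O(1)$ for $|l-n|\le2\epsilon n$, if $\epsilon$ is
small. Put $K_l=\sum_{i\le l}\psi_i(z)\psi_i(w)$, and choose an integer
$M\le\epsilon n$ of order $(|x-y|+1/\nu)^{-1}$. The Christoffel--Darboux
formula gives first $\sum_{l\le n+1}|\psi_l|^2=O(n)$, and then
$K_{n-j}=O(M)$ for $j\le\epsilon n$ and $\sum_{l\le n}|K_l|=O(nM)$. The
terms $j<M$ contribute $O(M^\theta)$. The others sum to
\[
\alpha_MK_{n-M}-\sum_{j>M}(\alpha_{j-1}-\alpha_j)K_{n-j}
=O(M^\theta+n^{\theta-1}M)=O(M^\theta).\qedhere
\]
\end{proof}

\section{Asymptotic Formulas at Intermediate Scales}

A \emph{tilt} is a weight $T=\exp\sum_j\gamma_j\Re L(z_j)$ with a bounded
number of terms, bounded real $\gamma_j$, and $z_j$ in the upper half of a
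fixed $\Omega_R$. To it we attach
\begin{align*}
h(z)&=\frac12\sum_j\gamma_j\,[c(z_j,z)+c(\bar z_j,z)],\\
\Gamma&=\exp\Big(\frac{1-\theta}2\sum_j\gamma_j\Re c(z_j,z_j)
+\frac\theta2\sum_{j,l}\gamma_j\gamma_l\kappa(z_j,z_l)\Big).
\end{align*}
A tilt is \emph{fixed} if its data do not depend on $N$. By (\ref{modes}),
a fixed tilt tends to a multiple of $\cE(\bt)$ with
$t_l=\sqrt{\theta/l}\sum_j\gamma_j\Re m(z_j)^l$. These vectors are dense in
$\ell^2$, since a vector orthogonal to all of them defines a harmonic
function vanishing on an open set.

We shall use the following remark. Suppose an analytic function, possibly
vector valued, obeys $|f|\le1/|\Im z|$ on a slightly larger region than the
one considered. Then
\begin{equation}\label{dd}
|f[z,w]|\le C/(|\Im z||\Im w|).
\end{equation}
This is Cauchy's estimate if $|z-w|$ is small compared with the larger of
the two heights, and the triangle inequality otherwise.

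The first formula follows Johansson's method \cite{J}, as used in
\cite{BMP}.

\begin{lemma}\label{laplace}
Let $\eta_0=\nu^{-1}\log^5\nu$. If all $\Im z_j\ge\eta_0$, then
$\E T=\Gamma(1+o(1))$ uniformly. If all $\Im z_j\ge1/\nu$, then
$\E T\le\nu^C$.
\end{lemma}

\begin{proof}
By (B), $\|L(z_j)\|_{L^q}\le C\sqrt q\log\nu$. So for $0\le\tau\le1$ the
law weighted by $T^\tau$ has a density of $L^2$ norm at most
$e^{C\log^2\nu}$. H\"older's inequality with $q=\log^2\nu$ gives
$\E_\tau|\hat X(z)|^2\le C\log^2\nu/|\Im z|^2$.

Take $\cF=T^\tau$ in (\ref{loop}). By (\ref{dd}), for $\Im z\ge\eta_0$ the
terms containing $\hat X$ contribute $O(\log^2\nu/(\nu\eta_0\Im z))$ to
$r\E_\tau X$. Dividing by $r$ and integrating vertically,
\[
\E_\tau L(z)=\tfrac{1-\theta}2c(z,z)+\tau\theta h(z)+O(\log^{-2}\nu).
\]
Integrating $\partial_\tau\log\E T^\tau=\sum\gamma_j\Re\E_\tau L(z_j)$
proves the first claim. For the second, raise the low points to height
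$\eta_0$. This changes $\log T$ by a variable of $L^q$ norm
$O(\sqrt q\log\log\nu)$, and Cauchy--Schwarz applies.
\end{proof}

The second formula says that a tilt merely translates the oscillations of
$p$. Some care is needed, because cancellation makes the expectation
smaller than that of the modulus by a power of $\nu$.

\begin{lemma}\label{shift}
Let $\beta>2$, $0<\delta<1$, and $\Im z_j\ge\eta=\nu^{\delta-1}$. For one or
two points $x_i=2\cos\phi_i\in J$, uniformly,
\begin{equation}\label{shiftf}
\E\Big[T\prod_ip(x_i)\Big]=\Gamma e^{\theta\sum_i\Re h(x_{i+})}
\Big\{\E\prod_ip(x_i-v_i/\nu)+o(B)\Big\}.
\end{equation}
Here $v_i=\theta\Im h(x_{i+})/\sin\phi_i$. For one point $B=1$, and for two
points $B=(|x_1-x_2|+1/\nu)^{-\theta}$.
\end{lemma}

\begin{proof}
The $v_i$ are bounded, since $|\Im c|\le\pi/2$. Let $\Gamma_\tau$ be the
whole prefactor in (\ref{shiftf}) for the tilt $T^\tau$, and put
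\[
U_l(\tau,s;w_1,\dots,w_l)=\Gamma_\tau^{-1}
\E\Big[T^\tau\prod_ip(x_i+s_i/\nu)\prod_{j\le l}X(w_j)\Big].
\]
Call $\sigma\ge0$ admissible if, for every $l$, $R$ and $\epsilon>0$,
\[
|U_l|\le C\nu^{\sigma+\epsilon}B\prod_j|\Im w_j|^{-1}
\]
whenever $0\le\tau\le1$, $|s_i|\le R$, $w_j\in\Omega_R$ and
$|\Im w_j|\ge\eta/R$. Since $|P|$ increases away from the real axis,
$|p(x+s/\nu)|\le C_R\exp\Re L(x+(\Re s+iR)/\nu)$. So some finite $\sigma$
is admissible, by Lemma \ref{laplace}, (B) and H\"older's inequality. We
show that $\max(0,\sigma-\delta)$ is then admissible.

Equations (\ref{loop}) and (\ref{D}) give
\begin{align}
r(z)U_{l+1}(z,w)={}&\Big[(1-\theta)m'(z)+\tau\theta\,r(z)h'(z)
+\theta\sum_i\frac{m(z)-x_i/2-\partial_{s_i}}{z-x_i}\Big]U_l(w)\notag\\
&+\theta\sum_j\partial_{w_j}m[z,w_j]\;U_{l-1}(w\setminus w_j)+\mathcal R.
\label{rec}
\end{align}
The remainder collects the terms containing $\hat X/\nu$ and the errors
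from replacing $x_i+s_i/\nu$ by $x_i$ in the coefficients. Each is a
multiple of some $U_{l'}$, or of a derivative or divided difference of one.
Admissibility for a larger $R$, Cauchy's estimate and (\ref{dd}) yield
\[
|\mathcal R|\le
\frac{C\nu^{\sigma+\epsilon}B}{\nu\eta\,|\Im z|\prod_j|\Im w_j|}.
\]

Take $l=0$. Divide by $r$, integrate vertically from infinity to $z_j$ and
to $\bar z_j$, and sum with weights $\gamma_j/2$. By (\ref{prim}), the
main terms without $\partial_s$ add up to
$(\partial_\tau\log\Gamma_\tau)U_0$. Hence
$(\partial_\tau+\sum v_i\partial_{s_i})U_0
=O(\nu^{\sigma+2\epsilon-\delta}B)$, that is,
\begin{equation}\label{transport}
U_0(\tau,s)=U_0(0,s-\tau v)+O(\nu^{\sigma+2\epsilon-\delta}B).
\end{equation}
Lemma \ref{hermite} gives $U_0(0,\cdot)=O(B)$, so $U_0$ obeys the improved
bound. So does every $U_l$, by induction in (\ref{rec}): the coefficients
in the bracket are $O(1/|\Im z|)$, and
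$\partial_wm[z,w]=O(1/(|\Im z||\Im w|))$.

After finitely many steps $\sigma=0$ is admissible. Then (\ref{transport})
at $\tau=1$, $s=0$ gives (\ref{shiftf}).
\end{proof}

\section{The Tunnelling Is Visible for $\beta>2$}

Here $\theta<1$. Take $\eta=\nu^{-(1+\theta)/2}$. Let $\Gamma(x)$ be the
prefactor in (\ref{shiftf}) for the single point $x$ and the tilt
$e^{-\Re L(x+i\eta)}$. For continuous $g$ supported in $J$, define
\begin{equation}\label{W}
A_\pm(x)=\frac{p_\pm(x)e^{-\Re L_\pm(x+i\eta)}}{\Gamma(x)},\qquad
W_N=\int g(x)\sin\phi\;A_+(x)A_-(x)\,dx.
\end{equation}
The product $A_+A_-$ is $(P_+P_-)(x)/|(P_+P_-)(x+i\eta)|$ times a
deterministic factor that does not involve $k$. So $W_N$ is a function of
the singular values alone.

\medskip\noindent
(1). \emph{Two moments.} Weight the two factors of $\Pp_k$ by fixed tilts,
with functions $h_\pm$, and call the normalised expectation $\E'$. The two
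systems remain independent. In (\ref{shiftf}), the cross term between a
fixed tilt and $e^{-\Re L(x+i\eta)}$ cancels $\theta\Re h_\pm(x_+)$ up to
$o(1)$. The second tilt contributes $\pi/4-\phi/2+o(1)$ to $\Im h(x_+)$.
With (\ref{one}), this gives
\[
\E'A_\pm(x)=\sqrt{\frac2{\sin\phi}}\cos\Big(\nu\Theta\pm k\phi
+\theta\Im h_\pm(x_+)+(1-\theta)\frac{2\phi-\pi}4\Big)+o(1).
\]
If the fixed tilts correspond to $\bt=(\bt^s,\bt^a)$, the Riemann--Lebesgue
lemma shows that
\begin{equation}\label{mean}
\E'W_N\to\int g\cos(2k\phi+\langle\ell_\phi,\bt^a\rangle)\,dx,
\qquad(\ell_\phi)_j=-\sqrt{2\theta/j}\,\sin j\phi.
\end{equation}

For two points, the remaining cross terms in the exponent are
\[
\theta\,[\kappa(x+i\eta,y+i\eta)-\kappa(x+i\eta,y_+)-\kappa(y+i\eta,x_+)].
\]
By (\ref{kappa}) and (\ref{two}),
\[
|\E'A_\pm(x)A_\pm(y)|\le C(|x-y|+\eta)^{\theta/2}(|x-y|+1/\nu)^{-\theta}.
\]
Thus the region $|x-y|<\eta$ contributes
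$O(\eta^{1+\theta}\nu^{2\theta})=O(\nu^{-(1-\theta)^2/2})$ to $\E'W_N^2$.
Elsewhere the integrand is $O(|x-y|^{-\theta})$, which is integrable
because $\beta>2$.

For fixed $x\ne y$, the upper limit of the integrand obeys this bound with
a constant independent of the fixed tilts. Indeed the shifts $v_i$ are
real, so (\ref{two}) applies with $s=s'=0$ on a slightly larger interval.
By dominated convergence, $\limsup\E'W_N^2\le C_g$ for all fixed tilts.

\medskip\noindent
(2). \emph{Passage to the double well.} Let $(W,\xi)$ be a subsequential
limit of $(W_N,\xi)$ under $\Pp_k$. The square of a tilt is a tilt, so step
(1) also supplies uniform integrability. Hence
\begin{equation}\label{lim}
\E[W\cE(\bt)]=\int g\cos(2k\phi+\langle\ell_\phi,\bt^a\rangle)\,dx,
\qquad\E[W^2\cE(\bt)]\le C_g
\end{equation}
for a dense set of real $\bt$. The map
$\bt^a\mapsto\langle\ell_\phi,\bt^a\rangle$ is bounded into $L^2(dx)$, so
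continuity and Fatou's lemma extend (\ref{lim}) to all real
$\bt\in\ell^2$.

Let $W^K$ be the conditional expectation of $W$ given the modes $j\le K$,
and let $\ell^K_\phi$ be the truncation of $\ell_\phi$. Uniqueness of
Laplace transforms and Jensen's inequality give
\[
W^K=\int g\,e^{|\ell^K_\phi|^2/2}
\cos(2k\phi+\langle\ell^K_\phi,\xi^a\rangle)\,dx,\qquad
\E[(W^K)^2\cE(\bt)]\le C_g.
\]

The density $D_k$ is at most a constant times a mixture of the $\cE(\bt)$.
To see this, diagonalise its covariance. A variance above one is a mixture
of shifts. A variance $1-s<1$ costs at most a factor $(1-s)^{-1/2}$. The
deviations from one are summable.

It follows that $W$ and the $W^K$ are bounded in $L^2$ under $D_k$. By
martingale convergence,
\begin{equation}\label{final}
\E[WD_k]=\lim_K\E[W^KD_k]
=\int g\,e^{-\frac12\langle\ell_\phi,(\Sigma-1)\ell_\phi\rangle}
\cos(k\,\omega(\phi))\,dx,
\end{equation}
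where $\omega(\phi)=2\phi+\langle\ell_\phi,\mathbf d\rangle$.

By Lemma \ref{reduce}, the exponential factor is positive and continuous,
and $\omega$ is continuous with $\omega(0)=0$ and $\omega(\pi)=2\pi$. So if
$|k|\ne|k'|$ we can choose $g$ for which (\ref{final}) differs at $k$ and
$k'$. If the total variation distance tended to zero along a subsequence,
then $W_N$ would have the same limit law under $\Pp^V_k$ and $\Pp^V_{k'}$
along a further subsequence. But these limit laws have different means.
This proves part (1) of the theorem.

\section{The Tunnelling Is Invisible for $\beta\le1$}

It suffices to take $k'=k+1$. Let $F_N$ be any functions of $u^+\cup u^-$
with $|F_N|\le1$. Pass to a subsequence along which $(F_N,\xi)$ converges
under both $\Pp_k$ and $\Pp_{k+1}$. Let $f(\xi)$ and $f'(\xi)$ be the
conditional expectations of the two limits. We prove that
\begin{equation}\label{goal}
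f=f',\quad\text{and this function depends only on }\xi^s.
\end{equation}
Lemma \ref{reduce} then gives $\E^V_kF_N-\E^V_{k+1}F_N\to0$, which is part
(2).

Put $Y=L_+-L_-$. In the $\xi^a$ coordinates define
$\be(w)=(\sqrt{\beta/j}\,w^j)_{j\ge1}$ and $\bb_\phi=\Re\be(e^{i\phi})$.
Then $\frac\beta2Y=\langle\be(m),\xi^a\rangle$. Moving a point
$x=2\cos\phi$ from $u^-$ to $u^+$ leaves $F_N$ and $\xi^s$ unchanged, while
\[
Y\to Y+2j_x,\qquad\xi^a\to\xi^a-2\bb_\phi,\qquad
\text{where } j_x(z)=\log((z-x)m(z)).
\]
On $J$ we have
$e^{\langle\bb_\phi,\bb_{\phi'}\rangle}\asymp|\phi-\phi'|^{-\beta/2}$. So
the multiplicative chaos integrals
\[
M(g)=\int g\,\cE(\bb_\phi)\,dx,\qquad M'(g)=\int g\,\cE(-\bb_\phi)\,dx
\]
exist as $L^2$ limits of their truncations, and have equal second moments.
In steps (1) and (2), $g\ge0$ is continuous and supported inside $J$.

\medskip\noindent
(1). \emph{Choosing the point to move.} With $z_x=x+i\eta_0$, put
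\[
M_N=\sum_{x\in u^-\cap J}H(x,Y)\,\delta_x,\qquad
H(x,Y)=\frac{\exp\frac\beta2[\Re Y(z_x)-\kappa(z_x,z_x)]}{\nu\rho(x)}.
\]
Let $\cG$ be the event that $|X_\pm(z)|\le(\log\nu)^{2/3}/\Im z$ whenever
$\Re z\in J$ and $1/\nu\le\Im z\le1$. By (B) on a fine grid, $\cG$ fails
with probability smaller than any power of $\nu$. The moments of
$\sup_xH$ grow at most polynomially, by Lemma \ref{laplace} on such a grid.
So the complement of $\cG$ is negligible in moments of $M_N$.

On $\cG$, an interval of length $\nu^{-1}\log^3\nu$ holds
$(1+o(1))\rho\log^3\nu$ points of $u^-$. This follows by integrating
$\Im(P_-'/P_-)$ at height $\nu^{-1}\log\nu$. Over such an interval $H$
varies by a factor $1+o(1)$. We may therefore replace $M_N$ by
$\nu\rho H\,dx$ and apply Lemma \ref{laplace}. For normalised fixed tilts
$T$, and for $\epsilon\ge\eta_0$, we obtain
\begin{gather}
\E[M_N(g)T]\to\E[M(g)\cE(\bt)],\qquad\E M_N(g)^2\to\E M(g)^2,\label{M1}\\
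\E\iint_{|x-y|\le\epsilon}g(x)g(y)\,dM_NdM_N\le C\epsilon^{1-\beta/2}.
\label{M2}
\end{gather}
Any joint limit $(Z,\xi)$ of $(M_N(g),\xi)$ has $\E[Z|\xi]=M(g)$ and
$\E Z^2\le\E M(g)^2$. Hence $Z=M(g)$. This is the usual second moment route
to multiplicative chaos; compare \cite{W}.

\medskip\noindent
(2). \emph{The same point after the move.} Let $Z_k$ be the partition
function of $\Pp_k$, with the points of each system unordered. Mehta's
integral gives $Z_{k+1}Z_{k-1}/Z_k^2\to1$. Since $Z_k=Z_{-k}$, also
$Z_{k+1}/Z_k\to1$. Under $\Pp_{k+1}$ define
\[
M_N'=\sum_{x\in u^+\cap J}\pi_x\delta_x,\qquad
\pi_x=\frac{Z_{k+1}}{Z_k}\Big|\frac{P_-(x)}{P_+'(x)}\Big|^\beta H(x,Y-2j_x).
\]
Write $u^x$ for the configuration after $x$ has been moved to $u^+$.
Comparing densities gives the exact identity
\begin{equation}\label{exchange}
\E_{k+1}\int\Phi(u,x)\,M_N'(dx)=\E_k\int\Phi(u^x,x)\,M_N(dx).
\end{equation}
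We claim that $M_N'(g)$ is uniformly integrable and converges to $M'(g)$,
jointly with $\xi$.

Call a move \emph{good} if the configuration before it lies in $\cG$ and
satisfies
\[
\Re Y(z_x)\ge0,\qquad Q(x):=|P_+(x+i/\nu)/P_+(x)|\le\nu^{1/100}.
\]
We first show that bad moves have expected mass $o(1)$. Those with
$\Re Y(z_x)<0$ have mass $O(\eta_0^{\beta/4})$, by (\ref{kappa}). By
(\ref{M1}), those with $|\sum u_i^+|>K$ have mass tending to zero as
$K\to\infty$, uniformly in $N$.

It remains to treat $Q$. Given $u^-$ and $x$, the system $u^+$ has the law
$G_k$ weighted by $e^{\frac\beta2\Re L_+(z_x)}$. Consider configurations
for which $X_+$ obeys the bound in $\cG$ and $|\sum u_i^+|\le K$.
Translating all of $u^+$ by $s/\nu$, $|s|\le1$, changes their density by a
factor between $e^{\pm C(1+K)}$. Moreover,
\[
\int_{-2}^2\log Q(x+s/\nu)\,ds\le\sum_i\frac C{1+\nu^2(x-u_i^+)^2}
\le C(\log\nu)^{2/3}.
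\]
So the translations with $Q>\nu^{1/100}$ have measure
$O((\log\nu)^{-1/3})$. Fubini's theorem bounds the probability of such
configurations with $Q>\nu^{1/100}$ by $e^{C(1+K)}(\log\nu)^{-1/3}$. Thus
the bad mass is $o(1)$, on both sides of (\ref{exchange}).

Consider a good move, and use the variables before it. Then
$|P_-'(x)|\le\nu|P_-(x+i/\nu)|$ and $Y(x+i/\nu)-Y(z_x)=o(\log\nu)$. Hence
\[
\pi_x\le\nu^{\beta-1-\beta/4+o(1)}
e^{-\frac\beta2\Re Y(z_x)}Q(x)^\beta\le\nu^{-1/5}.
\]
So the diagonal terms in the second moment of the good part of $M_N'(g)$
vanish in the limit. Also, two good points of $u^+$ are at least
$\nu^{-1.01}$ apart.

For the off-diagonal terms, move both points back to $u^-$. The two
Vandermonde determinants give a factor $|x-y|^{-2\beta}$, and
$H(x,Y+2j_y)\le H(x,Y)|z_x-y|^\beta$. These terms are therefore at most
\[
\frac{Z_{k+1}Z_{k-1}}{Z_k^2}\,\E_{k-1}\iint_{|x-y|\ge\nu^{-1.01}}
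\Big(1+\frac{\eta_0^2}{(x-y)^2}\Big)^\beta g(x)g(y)\,dM_NdM_N.
\]
The extra factor is $1+o(1)$ for $|x-y|\ge\nu^{-1/2}$ and $O(\nu^{0.03})$
elsewhere. By (\ref{M1}) and (\ref{M2}), the upper limit is at most
$\E M(g)^2=\E M'(g)^2$.

Finally, (\ref{exchange}) and step (1) show that any limit of $M_N'(g)$ has
conditional mean $M'(g)$ given $\xi$: the shift $\bb_\phi$ of the Gaussian
modes becomes $\bb_\phi-2\bb_\phi$. The claim follows as in step (1).

\medskip\noindent
(3). \emph{The limiting identity.} Insert $\Phi=F_Ng(x)\cE(\bt)$ in
(\ref{exchange}), with $\bt$ imaginary and finitely supported, and let
$N\to\infty$. We have
$\cE(\bt)\cE(\pm\bb_\phi)=e^{\pm\langle\bt,\bb_\phi\rangle}
\cE(\bt\pm\bb_\phi)$. Absorbing the common factor
$e^{-\langle\bt,\bb_\phi\rangle}$ and the Jacobian into $g$, we get
\begin{equation}\label{jump}
\E\Big[f\int g\,\cE(\bt+\bb_\phi)\,d\phi\Big]
=\E\Big[f'\int g\,\cE(\bt-\bb_\phi)\,d\phi\Big].
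\end{equation}
By linearity $g$ may be complex, and by analyticity so may $\bt$.

The identity also holds if $\bt$ depends continuously on $\phi$ and has
uniformly exponentially decaying entries. Indeed, we can approximate by
finitely supported step functions. The integrals converge in $L^2$, since
their covariance kernels converge and are dominated by
$C|\phi-\phi'|^{-\beta/2}$. As $\bb_{-\phi}=\bb_\phi$, we may take $g$
smooth and compactly supported in either $(0,\pi)$ or $(-\pi,0)$.

Fix a finitely supported $\bt$, and use (\ref{jump}) with
$\bt+i\Im\be(\varrho e^{i\phi})$, where $\varrho=1-\epsilon<1$. The two
exponents become $\bt+\mathbf a_\phi$ and $\bt-\bar{\mathbf a}_\phi$, with
$\mathbf a_\phi=\bb_\phi+i\Im\be(\varrho e^{i\phi})$. Summing the series,
with $\Delta=\phi-\phi'$,
\[
e^{\langle\mathbf a_\phi,\bar{\mathbf a}_{\phi'}\rangle}
=(1-\varrho e^{i\Delta})^{-\beta}
\left(\frac{|1-\varrho e^{i\Delta}|^2}
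{|1-e^{i\Delta}|\,|1-\varrho^2e^{i\Delta}|}\right)^{\beta/2}
(1+O(\epsilon)).
\]
The middle factor is $1+O(\epsilon/|\Delta|)$ for $|\Delta|>\epsilon$, and
$O((\epsilon/|\Delta|)^{\beta/2})$ otherwise. So this kernel differs from
$(1-\varrho e^{i\Delta})^{-\beta}$ by $O(\epsilon^{1-\beta})$ in $L^1$. The
latter kernel has bounded Fourier coefficients, and $\bt$ contributes only
uniformly smooth factors. Because $\beta\le1$, both integrals in
(\ref{jump}) remain bounded in $L^2$ as $\varrho\to1$.

The integrals of $g\,\cE(\bt+\be(\varrho e^{i\phi}))$ and
$g\,\cE(\bt-\be(\varrho e^{-i\phi}))$ are bounded in $L^2$ as well. Pairing
with the total family $\cE(\bt')$, $\bt'$ finitely supported, shows that
they have the same weak limits as the two integrals in (\ref{jump}).

\medskip\noindent
(4). \emph{Liouville's theorem.} Put $\tilde f(\bt)=\E[f\cE(\bt)]$, an
entire function on complex $\ell^2$, and define $\tilde f'$ likewise. Set
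\[
U(w)=\begin{cases}
\tilde f(\bt+\be(w)),&|w|<1,\\
\tilde f'(\bt-\be(1/w)),&|w|>1.
\end{cases}
\]
Near the unit circle, Cauchy--Schwarz gives
$|U(w)|\le C\,\bigl|1-|w|\bigr|^{-\beta/2}$. By step (3), the boundary
values from the two sides agree as distributions away from $w=\pm1$. Hence
$U$ is analytic on the sphere except possibly at $\pm1$.

Averaging the bound over a disc centred at $w$, of radius $|w\mp1|/2$,
gives $|U(w)|\le C|w\mp1|^{-\beta/2}$ near $\pm1$. So both singularities
are removable and $U$ is constant.

From $U(0)=U(\infty)$ we get $\tilde f=\tilde f'$, so $f=f'$. From
$U(w)=U(0)$ and continuity we get $\tilde f(\bt+\be(w))=\tilde f(\bt)$ for
all $\bt$ and $|w|<1$. Differentiating in $w$, and using that $\bt$ is
arbitrary, shows that $\nabla\tilde f$ annihilates every $\be'(w)$. These
vectors span a dense subspace of the $\xi^a$ coordinates. This proves
(\ref{goal}) and completes the proof of the theorem.

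\section{Conclusion}

Whether the singular values register a single tunnelling event depends on
$\beta$. For $\beta>2$, including the symplectic model, the statistic
(\ref{W}) detects it with an advantage over guessing that persists as
$N\to\infty$. For $\beta\le1$, including the orthogonal model, no function
of the singular values does.

We have not decided the range $1<\beta\le2$, which contains the hermitian
model of \cite{Deo}. The test of Section 5 stops at $\beta=2$ because
$|x-y|^{-2/\beta}$ ceases to be integrable. The gluing in Section 6 stops
at $\beta=1$ because of the error $\epsilon^{1-\beta}$. We expect the true
threshold to be $\beta=2$, but we do not prove this.

\begin{thebibliography}{99}
\bibitem{Deo} N. Deo, Chiral random matrix models: a novel intermediate
asymptotic regime, arXiv preprint, August 2002.
\bibitem{BD} E. Br\'ezin and N. Deo, {\it Phys. Rev. E} {\bf59} (1999) 3901.
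\bibitem{BDE} G. Bonnet, F. David and B. Eynard, {\it J. Phys. A} {\bf33}
(2000) 6739.
\bibitem{Sh13} M. Shcherbina, {\it J. Stat. Phys.} {\bf151} (2013) 1004.
\bibitem{BG} G. Borot and A. Guionnet, Asymptotic expansion of $\beta$
matrix models in the multi-cut regime, arXiv:1303.1045.
\bibitem{F06} P. J. Forrester, {\it Forum Math.} {\bf18} (2006) 711.
\bibitem{EL} A. Edelman and M. La Croix, The singular values of the GUE
(less is more), {\it Random Matrices Theory Appl.} {\bf4} (2015).
\bibitem{BL} F. Bornemann and M. La Croix, The singular values of the GOE,
{\it Random Matrices Theory Appl.} {\bf4} (2015).
\bibitem{BF} F. Bornemann and P. J. Forrester, Singular values and evenness
symmetry in random matrix theory, arXiv:1503.07383.
\bibitem{GS} C. Garban and A. Sep\'ulveda, Statistical reconstruction of
the Gaussian free field and KT transition, arXiv:2002.12284.
\bibitem{AJ} J. Aru and J. Junnila, Reconstructing the base field from
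imaginary multiplicative chaos, arXiv:2006.05917.
\bibitem{GWA} S. J. Garratt, Z. Weinstein and E. Altman, Measurements
conspire nonlocally to restructure critical quantum states,
arXiv:2207.09476.
\bibitem{NJ} A. Nahum and J. L. Jacobsen, Bayesian critical points in
classical lattice models, arXiv:2504.01264.
\bibitem{JSW} J. Junnila, E. Saksman and C. Webb, {\it Ann. Appl. Probab.}
{\bf30} (2020) 2099.
\bibitem{KS} H. Kesten and B. P. Stigum, {\it Ann. Math. Statist.} {\bf37}
(1966) 1463.
\bibitem{NPS} J. Najnudel, E. Paquette and N. Simm, Secular coefficients
and the holomorphic multiplicative chaos, {\it Ann. Probab.} {\bf51} (2023).
\bibitem{J} K. Johansson, {\it Duke Math. J.} {\bf91} (1998) 151.
\bibitem{BMP} P. Bourgade, K. Mody and M. Pain, Optimal local law and
central limit theorem for $\beta$-ensembles, arXiv:2103.06841.
\bibitem{Sh14} M. Shcherbina, {\it J. Math. Phys.} {\bf55} (2014) 043504.
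\bibitem{DE} I. Dumitriu and A. Edelman, {\it J. Math. Phys.} {\bf43}
(2002) 5830.
\bibitem{DKMVZ} P. Deift, T. Kriecherbauer, K. T.-R. McLaughlin,
S. Venakides and X. Zhou, {\it Comm. Pure Appl. Math.} {\bf52} (1999) 1491.
\bibitem{GK} F. G\"otze and H. K\"osters, {\it Comm. Math. Phys.} {\bf285}
(2009) 1183.
\bibitem{W} C. Webb, The characteristic polynomial of a random unitary
matrix and Gaussian multiplicative chaos: the $L^2$-phase,
{\it Electron. J. Probab.} {\bf20} (2015).
\end{thebibliography}

\end{document}
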